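\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Stability Proof for a Multi-rate Geometric Attitude Estimator under a Step-size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-rate attitude estimator of Bhatt, Sukumar and Sanyal was stated to be asymptotically stable, with an open and dense domain of attraction, with no restriction on the step size. That statement is false: it fails at high gain for a body at rest, and at every gain for a suitable constant spin. We prove both of its conclusions under one explicit inequality, which holds for any gains and any bounded angular velocity once the step size is small enough. For a body at rest the threshold is sharp. As in the original analysis, the measurements are noise-free and the weighted matrix of reference directions is constant, with distinct positive eigenvalues. The proof adds one square to the original Lyapunov function. It needs no truncation of the matrix exponential, no invariance principle and no stable manifold theorem. Under the same assumptions it also gives local exponential stability and a domain of attraction of full measure.
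\end{abstract}

\section{Introduction}\label{sec:1}

The attitude of a spacecraft, robot or aerial vehicle is commonly estimated from rate gyros and from body-frame observations of known directions, with the gyros sampled more often. Many estimators correct the attitude along the gradient of Wahba's cost function \cite{wahba}. Continuous-time examples are the complementary filters of \cite{mahony} and the variational estimator of \cite{izadi}, and a discrete-time invariant observer is studied in \cite{barrau}.

Bhatt, Sukumar and Sanyal \cite{bss} proposed a discrete-time estimator for multi-rate measurements. Their Theorem~1 asserts that zero estimation error is asymptotically stable and attracts a dense open set. The argument combines an energy balance, LaSalle's principle, two lemmas from \cite{izadi} on the Morse structure of Wahba's cost, and a dimension count for stable manifolds. The energy balance is approximate: two exponentials are merged as if they commuted, and the result is truncated at first order \cite[eqs.~(26), (32)]{bss}. The only other treatment known to us, \cite[Thm.~5.1]{bss2}, takes the same two steps and cautions that a large step size may affect stability.

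In fact the unrestricted statement is false (Proposition~\ref{prop:1}), so a hypothesis must be added. We add the step-size condition \eqref{eq:cond} and prove the full conclusion for the unmodified estimator (Theorem~\ref{thm:1}). We keep the other assumptions used in \cite{bss}: there is no noise, and the matrix $K$ defined below is constant with distinct positive eigenvalues.

The proof rests on one inequality. After a multiple of $|\omega_{i+1}-\omega_i|^2$ is added to the energy, where $\omega_i$ is the angular velocity error, the sum decreases strictly away from four equilibria. Summing this inequality gives convergence. Its quadratic part gives stability of the desired equilibrium, and shows that the other three attract only a null set.

Several ingredients are known. Making an energy function strict by coupling velocity and gradient is classical \cite{kod}. Indefinite Lyapunov functions of pairs of trajectories appear in the work of Lewowicz \cite{lew}. A comparison of two trajectories followed by Fubini's theorem is used for a continuous-time observer in \cite{bbh}. Pulling local null sets back along the iteration is standard in saddle avoidance \cite{lee,mb}, and an analytic Jacobian is tested at an extremum for this purpose in \cite{bdo}. The non-autonomous theorem of \cite{mb} asks for a common invariant splitting, which we do not need. The contributions here are the strict Lyapunov inequality for the exact estimator, the resulting proof, and the counterexamples.

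Section~\ref{sec:2} proves the required facts about Wahba's cost. Section~\ref{sec:3} derives the exact error dynamics and proves the theorem. Section~\ref{sec:4} contains the counterexamples, and Section~\ref{sec:5} concludes.

\section{Vector measurements and Wahba's cost function}\label{sec:2}

\subsection{Setting and notation}

For $\xi\in\mathbb{R}^3$, let $\xi^\times$ be the matrix of $\eta\mapsto\xi\times\eta$, let $\vex$ be the inverse of $(\cdot)^\times$, and abbreviate $e^{\xi}:=\exp(\xi^\times)\in SO(3)$. A set is \emph{null} if it has Lebesgue measure zero in every chart.

The true and estimated attitudes are $R,\hat R\in SO(3)$, and the attitude error is $Q=R\hat R^T$. The known inertial directions are the columns of a fixed matrix $E$ of rank three. The positive definite weight matrices $W_i$ are such that $K=EW_iE^T$ is independent of the time index $i$ and has eigenvalues $d_1>d_2>d_3>0$. After a rotation of the inertial frame, $K=\diag(d_1,d_2,d_3)$.

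For a step size $h>0$ and a gain $k_p>0$, put
\[
A=\tfrac12k_ph^2K=\diag(a_1,a_2,a_3),\qquad c=a_1+a_2 .
\]
The noise-free Wahba cost, scaled by $k_ph^2/2$, and its negative gradient are
\[
f(Q)=\tr(A-QA),\qquad g(Q)=\vex(AQ^T-QA).
\]
Since $f(Q)=\sum_ja_j(1-Q_{jj})$, we have $f\ge0$, with equality only at $I$.

\subsection{Properties of the noise-free cost}

The critical points of $f$ are well known \cite{izadi}. We include a proof of everything that we use.

\begin{lemma}\label{lem:1}
(a) Along a curve with $\dot Q=\xi^\times Q$,
\[
\dot f=-\xi\cdot g,\qquad |\dot g|\le c|\xi| .
\]
(b) The zeros of $g$ are the four diagonal matrices $P\in SO(3)$. With $\Lambda_P=\tr(PA)I-PA$,
\begin{align*}
g(e^\theta P)&=-\Lambda_P\theta+O(|\theta|^2),\\
f(e^\theta P)&=f(P)+\tfrac12\theta^T\Lambda_P\theta+O(|\theta|^3).
\end{align*}
Each $\Lambda_P$ is invertible. It is positive definite for $P=I$, negative definite for $P=\diag(-1,-1,1)$, and has an eigenvalue in $[-c,0)$ for every $P\ne I$.
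\end{lemma}

\begin{proof}
(a) From $\tr(\eta^\times\zeta^\times)=-2\eta\cdot\zeta$ we get $\eta\cdot g=\tr(\eta^\times QA)$, which gives $\dot f$. For unit vectors $\xi,\eta$ and the standard basis $\mathbf e_j$,
\[
\eta\cdot\dot g=-\sum_ja_j(\eta\times\mathbf e_j)\cdot(\xi\times Q\mathbf e_j)\le\sum_ja_jt_j,
\]
where $t_j=\frac12(|\eta\times\mathbf e_j|^2+|\xi\times Q\mathbf e_j|^2)$. The $t_j$ lie in $[0,1]$ and sum to $2$, so the right side is at most $a_1+a_2$.

(b) If $g(Q)=0$, then $QA$ is symmetric, so $QA^2Q^T=(QA)^T(QA)=A^2$. Thus $Q$ commutes with $A^2$ and is diagonal. The converse is clear. The expansion of $g$ follows from the identity $M\theta^\times+\theta^\times M=((\tr(M)I-M)\theta)^\times$ for the symmetric matrix $M=PA$. That of $f$ then follows from (a). Finally, the eigenvalues of $\Lambda_P$ are $P_{jj}a_j+P_{kk}a_k$ for $j<k$, and each $P\ne I$ has two entries equal to $-1$.
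\end{proof}

\section{Stability of the discrete-time multi-rate estimator}\label{sec:3}

\subsection{Discrete kinematics and exact error dynamics}

We recall the model of \cite{bss}. The true motion, with body angular velocities $\Omega_i$, satisfies
\begin{equation}\label{eq:kin}
R_{i+1}=R_i\,e^{\frac h2(\Omega_i+\Omega_{i+1})},\qquad i\ge0 .
\end{equation}
The gyro reading $\Omega_i^m$ arrives at every step, and the matrix $U_i^m$ of measured directions at every $n$th step. In between, the directions are propagated:
\[
\tilde U_i^m=\begin{cases}U_i^m,& n\mid i,\\
e^{-\frac h2(\Omega^m_{i-1}+\Omega^m_i)}\,\tilde U^m_{i-1},&\text{otherwise.}\end{cases}
\]
With gains $m,l,k_p>0$, the estimator is
\begin{equation}\label{eq:est}
\begin{cases}
\omega_{i+1}=\frac1{m+l}\left[(m-l)\omega_i+k_phS_i\right],\\
\hat\Omega_i=\Omega_i^m-\omega_i,\\
\hat R_{i+1}=\hat R_i\,e^{\frac h2(\hat\Omega_i+\hat\Omega_{i+1})},
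\end{cases}
\end{equation}
where $S_i=\vex(L_i^T\hat R_i-\hat R_i^TL_i)$ and $L_i=EW_i(\tilde U_i^m)^T$.

Without noise, $\Omega^m_i=\Omega_i$ and $U_i^m=R_i^TE$. By \eqref{eq:kin} and induction, $\tilde U_i^m=R_i^TE$ for all $i$. Hence $L_i=KR_i$, whatever the value of $n$.

We replace $\omega_i$ by $u_i=\frac h2R_i\omega_i$. Since $|u_i|=\frac h2|\omega_i|$, this affects none of the properties to be proved. On the state space $SO(3)\times\mathbb{R}^3$ of pairs $(Q,u)$, define
\begin{equation}\label{eq:vw}
w=\frac{g(Q)-2lu}{m+l},\qquad v=2u+w .
\end{equation}
These relations can be inverted:
\begin{equation}\label{eq:inv}
g=mw+lv,\qquad u=\tfrac12(v-w).
\end{equation}

\begin{lemma}\label{lem:2}
Without noise, $(Q_{i+1},u_{i+1})=F_{b_i}(Q_i,u_i)$, where $b_i=\frac h2R_i(\Omega_i+\Omega_{i+1})$ and
\begin{equation}\label{eq:F}
F_b(Q,u)=\big(e^be^{v-b}Q,\ e^b(u+w)\big).
\end{equation}
Every $F_b$ fixes the four points $(P,0)$, and preimages of null sets under $F_b$ are null.
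\end{lemma}

\begin{proof}
From $L_i=KR_i$ we get $(R_iS_i)^\times=KQ_i^T-Q_iK$, that is, $\frac12k_ph^2R_iS_i=g(Q_i)$. The first line of \eqref{eq:est} becomes $\frac h2R_i\omega_{i+1}=u_i+w_i$, so $v_i=\frac h2R_i(\omega_i+\omega_{i+1})$. Therefore $R_{i+1}=e^{b_i}R_i$ and $R_i\hat R_{i+1}^T=e^{v_i-b_i}Q_i$, which gives \eqref{eq:F}. At $(P,0)$ we have $v=w=0$, so this point is fixed.

Next we find one point at which $DF_b$ is invertible. Since $v=(2mu+g)/(m+l)$, we may use $(Q,v)$ as coordinates on the domain. Up to a diffeomorphism of the target, $F_b$ is then
\[
(Q,v)\mapsto\big(e^{v-b}Q,\ (m-l)v+g(Q)\big).
\]
Its differential at $(Q,v)=(P,b)$ is
\[
(\theta,\nu)\mapsto\big(\theta+\nu,\ (m-l)\nu-\Lambda_P\theta\big),
\]
which is invertible when $(m-l)I+\Lambda_P$ is. This holds for $P=I$ if $m\ge l$, and for $P=\diag(-1,-1,1)$ if $m<l$.

A real analytic function on a connected manifold either vanishes identically or has a null zero set (apply \cite{mit} in charts). So the Jacobian determinant of $F_b$ vanishes only on a null set. The complement is covered by countably many open sets on which $F_b$ is a diffeomorphism, and the last claim follows.
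\end{proof}

\subsection{Stability using a strict discrete Lyapunov function}

For a given true motion, the \emph{domain of attraction} is the set of initial errors $(Q_0,\omega_0)$ for which $(Q_i,\omega_i)\to(I,0)$.

\begin{theorem}\label{thm:1}
Let $h,m,l,k_p>0$ and $n\ge1$. Assume that the measurements are noise-free, that $K$ is constant with eigenvalues $d_1>d_2>d_3>0$, and that $|\Omega_i|\le\bar\Omega$ for all $i$, where
\begin{equation}\label{eq:cond}
\gamma:=\frac{k_ph^2(d_1+d_2)}{4l}+\frac{h\bar\Omega}{2}\Big(1+\frac{m}{\min(m,l)}\Big)<1 .
\end{equation}
Then the error state $(Q,\omega)=(I,0)$ of the estimator \eqref{eq:est} is locally exponentially stable, and hence asymptotically stable. Its domain of attraction is open and dense in $SO(3)\times\mathbb{R}^3$ and has null complement.
\end{theorem}

\begin{proof}
As \eqref{eq:cond} is strict, we may take $\bar\Omega>0$. Put
\[
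\alpha=h\bar\Omega,\quad \mu=\min(m,l),\quad p=\frac{c+\alpha l}{2l},\quad q=\frac{\alpha m}{2\mu}.
\]
Then $p,q>0$, $p+q=\gamma$ and $|b_i|\le\alpha\le\gamma<1$. The Lyapunov function of \cite{bss}, scaled by $h^2/2$, is $V^0=f+m|u|^2$. We use
\begin{equation}\label{eq:V}
V=8lp\,V^0+2\mu(m+l)q\,|w|^2 .
\end{equation}

\emph{Step 1: $V$ decreases.} Fix $(Q,u)$ and $|b|\le\alpha$. A prime denotes the value at $F_b(Q,u)$, and $\Delta$ denotes the change under $F_b$. Set $X=2l|v|$, $Y=2\mu|w|$ and
\[
\delta=pX+qY=(c+\alpha l)|v|+\alpha m|w| .
\]
The curve $Q(t)=e^{tb}e^{t(v-b)}Q$, $0\le t\le1$, joins $Q$ to $Q'$ and satisfies $\dot Q(t)=(e^{tb}v)^\times Q(t)$. Let $g_t=e^{-tb}g(Q(t))$. By Lemma~\ref{lem:1}(a) and \eqref{eq:inv}, we have $\frac{d}{dt}f(Q(t))=-v\cdot g_t$ and
\begin{align}
|g_t-g|&\le|g(Q(t))-g|+|g-e^{tb}g|\nonumber\\
&\le t(c|v|+\alpha|g|)\le t\delta. \label{eq:gt}
\end{align}
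Also $m\Delta|u|^2=mw\cdot v=g\cdot v-l|v|^2$. Hence
\[
\Delta V^0=-l|v|^2-\int_0^1v\cdot(g_t-g)\,dt\le-l|v|^2+\tfrac12|v|\delta,
\]
and so
\begin{equation}\label{eq:one}
8l\,\Delta V^0\le2X\delta-2X^2\le\delta^2-X^2 .
\end{equation}

By \eqref{eq:vw} and \eqref{eq:F}, $(m+l)e^{-b}w'=(m-l)w+(g_1-g)$. Put $\kappa=2\mu/(m+l)\in(0,1]$. Since $|m-l|=m+l-2\mu$, the bound \eqref{eq:gt} gives
\[
|w'|\le(1-\kappa)|w|+\kappa\,\frac{\delta}{2\mu}.
\]
By convexity of the square,
\begin{equation}\label{eq:two}
2\mu(m+l)\,\Delta|w|^2\le\delta^2-Y^2 .
\end{equation}

Add $p$ times \eqref{eq:one} to $q$ times \eqref{eq:two}, and use the Cauchy--Schwarz bound $\delta^2\le\gamma(pX^2+qY^2)$. This yields
\begin{equation}\label{eq:key}
\Delta V\le-(1-\gamma^2)(pX^2+qY^2)\le-\varepsilon_0(|u|^2+|g|^2).
\end{equation}
The last step uses \eqref{eq:inv}, and $\varepsilon_0>0$ is independent of $Q$, $u$ and $b$.

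\emph{Step 2: every trajectory converges.} Since $V\ge0$, summing \eqref{eq:key} along a trajectory gives $u_i\to0$ and $g(Q_i)\to0$. By compactness, $Q_i$ approaches the set of four zeros of $g$. The curve in Step~1 shows that $Q_{i+1}$ differs from $Q_i$ by an angle of at most $|v_i|$, which tends to zero. So the trajectory converges to a single point $(P,0)$.

\emph{Step 3: stability and openness.} Near $(P,0)$ use the coordinates $z=(\theta,u)$, where $Q=e^\theta P$. Lemma~\ref{lem:1}(b) gives $V(z)=V(0)+H_P(z)+O(|z|^3)$, with the quadratic form
\begin{align*}
H_P(z)={}&(c+\alpha l)\big(2\theta^T\Lambda_P\theta+4m|u|^2\big)\\
&+\frac{\alpha m}{m+l}\,|\Lambda_P\theta+2lu|^2 .
\end{align*}
As $\Lambda_P$ is invertible, \eqref{eq:key} gives an $\varepsilon>0$ such that
\begin{equation}\label{eq:loc}
V(F_b(z))\le V(z)-\varepsilon|z|^2
\end{equation}
for all small $z$ and all $|b|\le\alpha$.

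The form $H_I$ is positive definite. Moreover, $V$ has compact sublevel sets and vanishes only at $(I,0)$. So for small $r>0$, the function $V$ is bounded above and below on $\{V<r\}$ by positive multiples of $|z|^2$. By \eqref{eq:loc}, this set is forward invariant and $V$ decays geometrically on it. This proves exponential stability. The domain of attraction is the union of the preimages of $\{V<r\}$ under the continuous maps $F_{b_{j-1}}\circ\dots\circ F_{b_0}$, so it is open.

\emph{Step 4: density.} Let $P\ne I$ and $H=H_P$. Take a unit eigenvector $\theta_*$ of $\Lambda_P$ with eigenvalue $-s\in[-c,0)$, and put $z_*=(\theta_*,0)$. Since $\alpha<1$,
\[
H(z_*)\le-2cs+s^2<0 .
\]
Replace $z$ by $tz$ in \eqref{eq:loc}, subtract $V(0)$, divide by $t^2$ and let $t\to0$. We obtain
\[
H(DF_b(0)z)\le H(z)-\varepsilon|z|^2\qquad(z\in\mathbb{R}^6,\ |b|\le\alpha).
\]
The map $F_b(z)$ is smooth in $(b,z)$, and $b$ ranges over a compact set. So $DF_b(0)$ is bounded, and
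\[
F_b(y)-F_b(z)=DF_b(0)(y-z)+o(|y-z|)
\]
as $y,z\to0$, uniformly in $b$. Hence there is a ball $B$ about $0$ such that
\begin{equation}\label{eq:pair}
H\big(F_b(y)-F_b(z)\big)\le H(y-z)
\end{equation}
for all $y,z\in B$ and $|b|\le\alpha$.

Let $N_j$ be the Borel set of states whose trajectory, started at time $j$, lies entirely in $B$ and tends to $0$. For $y,z\in N_j$, the value of $H$ on the difference of the two trajectories tends to zero, and by \eqref{eq:pair} it never increases. Thus $H(y-z)\ge0$. Since $H(z_*)<0$, every line parallel to $z_*$ meets $N_j$ at most once, and $N_j$ is null by Fubini's theorem.

A trajectory converging to $(P,0)$ lies in $N_j$ at some time $j$. Its initial state therefore belongs to
\[
\bigcup_{j\ge1}(F_{b_{j-1}}\circ\dots\circ F_{b_0})^{-1}(N_j),
\]
which is null by Lemma~\ref{lem:2}. By Step~2, every initial state outside these three null sets is attracted to $(I,0)$. A set with null complement is dense.
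\end{proof}

\section{Examples and counterexamples}\label{sec:4}

The simulations in \cite{bss} use $h=0.01$\,s, $m=100$, $l=40$ and $k_p=150$. For these values,
\[
\gamma=9.375\times10^{-5}\,(d_1+d_2)+0.0175\,\bar\Omega .
\]
So \eqref{eq:cond} holds, for instance, whenever $d_1+d_2\le5000$ and $\bar\Omega\le30$\,rad/s. The initial angular speed in those simulations is about $0.16$\,rad/s.

Condition \eqref{eq:cond} limits both the gain and the rotation per step. Neither limit can be dropped.

\begin{proposition}\label{prop:1}
Let $h,m,l,k_p>0$, with $K$ and the measurements as in Theorem~\ref{thm:1}.

(a) If $\Omega_i\equiv0$ and $k_ph^2(d_1+d_2)>4l$, then $(I,0)$ is unstable.

(b) If $\Omega_i\equiv\Omega$ with $h|\Omega|=2\pi$, then $(I,0)$ is not asymptotically stable.
\end{proposition}

\begin{proof}
(a) The errors evolve under the single map $F_0$. The third diagonal entry of $\Lambda_I$ is $c$, so $DF_0$ at $(I,0)$ acts on the third components of $\theta$ and $u$ by the block
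\[
\frac1{m+l}\begin{bmatrix}m+l-c&2m\\-c&m-l\end{bmatrix}.
\]
Its determinant is $(m-l+c)/(m+l)$, which exceeds $1$ because $c>2l$. So there is an eigenvalue outside the unit circle. By Lyapunov's indirect method, a fixed point of a smooth map with such an eigenvalue is unstable.

(b) Here $R_i\equiv R_0$ and $b_i\equiv b$, with $|b|=2\pi$. Take any small $v\ne0$ on the sphere $|v-b|=2\pi$, which passes through the origin. Since $\Lambda_I$ is invertible, the inverse function theorem gives $Q$ near $I$ with $g(Q)=lv$. At $(Q,u)=(Q,v/2)$ we have $w=0$, $2u+w=v$ and $e^b=e^{v-b}=I$, so this point is fixed by $F_b$. As $v\to0$, these fixed points accumulate at $(I,0)$.
\end{proof}

For example, $m=100$, $l=40$, $k_p=150$, $K=\diag(3,2,1)$ and $h=0.5$\,s satisfy the hypotheses of \cite[Thm.~1]{bss}. Yet the estimator is unstable for a body at rest, since $187.5>160$. For $\bar\Omega=0$, Theorem~\ref{thm:1} and part (a) show that $\gamma=1$ is the exact threshold between almost global stability and instability.

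\section{Conclusion}\label{sec:5}

The stability theorem of \cite{bss} does not hold for arbitrary step sizes. Under condition \eqref{eq:cond}, with noise-free measurements and a constant $K$ with distinct positive eigenvalues, its conclusions hold for the exact estimator and follow from the single Lyapunov inequality \eqref{eq:key}. The assumption $l\ne m$ made in \cite{bss} is not needed. The threshold in \eqref{eq:cond} is sharp for a body at rest. For a rotating body we have shown only that the condition is sufficient, and the best bound on the angular velocity remains to be determined.

\end{document}
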